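\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\mth}{\bar{\bm{\theta}}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\wdl}{\mathbf{w}^{\text{dl}}}
\newcommand{\wul}{\mathbf{w}^{\text{ul}}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Tight Error Floors for Downlink-Uplink Beamforming in Wireless Multi-Antenna Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how downlink and uplink beamforming limit the accuracy of analog federated learning (FL) with a multi-antenna base station. For smooth and strongly convex losses with uniformly bounded gradient divergence, we bound the expected optimality gap of the last global model by a geometrically decaying initial term plus a weighted sum of an explicit per-round cost. For every design that is fixed or i.i.d.\ over rounds, we then prove that this cost equals the worst-case error floor up to absolute constants, under mild conditions on the model dimension and the dataset sizes. The bias caused by downlink noise is governed by a truncated second moment of the device errors, with the truncation level set by the condition number. As a result, no bound that is a weighted sum of inverse signal-to-noise ratios can be tight. We also show that minimizing the existing bound can miss the best error floor by an arbitrarily large factor.
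\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{McMahan}, devices train a common model by alternating local training with averaging at a server. When the server is a base station (BS), analog transmission lets all devices share one band, and the uplink channel itself computes the average \cite{Yang}. The price is noise in both directions. Each device starts from its own corrupted copy of the global model, and the BS receives a corrupted average whose weights depend on the channels. Beamforming trades these errors against each other, so its design requires knowing how much training loss each of them causes.

Convergence bounds have been obtained for a noisy downlink \cite{Amiri} and for noise on both links \cite{Wei,Guo,Upadhyay}. Zhang, Dong, Liang, Afana, and Ahmed \cite{Zhang23} formulated joint downlink-uplink beamforming for a multi-antenna BS. Their main result \cite[Prop.~1]{Zhang23} bounds the optimality gap after $T$ rounds through a weighted sum of inverse signal-to-noise ratios (SNRs), which they then minimize. However, the per-round factor in that bound is at least one, so the bound never falls below the initial gap. The extended version \cite{Zhang25} also treats receive-only uplink beamforming, again through upper bounds built from inverse SNRs. For the uplink, the bias caused by unequal average aggregation weights was analyzed in \cite{Abrar}.

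More is known for error-free links. Local stochastic gradient descent (SGD) has upper bounds in terms of the mean squared spread of the local models \cite{Khaled,WoodworthHet}, lower bounds that match them in several regimes \cite{WoodworthHom,Glasgow,Patel}, and an analysis of its stationary distribution \cite{Mangold}. In those works all devices start a round from the same point. Treating downlink noise as additional mean squared spread leads once more to a weighted sum of inverse SNRs. To our knowledge, the true dependence of the training loss on unequal downlink errors has not been determined.

In this paper, we find this dependence jointly with that on the uplink. We define a per-round cost $\Phi_t$ and prove a convergent last-iterate bound in terms of it for time-varying channels, beamformers, and learning rates (Proposition~\ref{prop:upper}). For every fixed or i.i.d.\ design, we prove that the worst-case error floor lies between $c\Phi$ and $50\Phi$ for an absolute constant $c>0$ (Proposition~\ref{prop:tight}). The main new ingredients are a truncated moment that measures the downlink bias and a single loss function that responds to downlink noise at all relevant levels at once. Our gradient divergence assumption is the uniform version of the one in \cite{Zhang23}. Remark~\ref{rem:weak} gives a weaker convergent bound under the original version.

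\section{System Model}
\subsection{FL System}
We use the system of \cite{Zhang23}. Device $k\in\{1,\ldots,K\}$ holds a fraction $\pi_k$ of the training data and has local loss $F_k:\R^D\to\R$. The global loss is $F=\sum_k\pi_kF_k$, with minimizer $\bth^\star$ and minimum $F^\star$. The global model at the start of round $t$ is $\bth_t$, and $\E\|\bth_0\|^2<\infty$.

\subsection{Wireless Communication Model}
The BS has $N$ antennas and each device has one. The channel of device $k$ in round $t$ is $\vc h_{k,t}\in\mathbb{C}^N$. A model is sent uncoded as $D/2$ complex symbols. The receiver noise is white and circularly symmetric Gaussian, with variance $\sigma_{\text d}^2>0$ at the devices and $\sigma_{\text u}^2>0$ at the BS. The design variables are the multicast beamformer $\wdl_t$, the unit-norm receive beamformer $\wul_t$, and the device power factors $p_{k,t}\ge0$.

\section{Downlink-Uplink Model Update}
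\subsection{Downlink Broadcast}
After inverting its effective channel, device $k$ holds $\bth_{k,t}^0=\bth_t+\vc n_{k,t}$, where
\begin{equation}
\vc n_{k,t}\sim\mathcal N\Big(\vc 0,\frac{e_{k,t}^2}{D}\vc I\Big),\qquad
e_{k,t}^2\triangleq\frac{D\sigma_{\text d}^2}{2|\vc h_{k,t}^H\wdl_t|^2}.
\end{equation}
Thus $e_{k,t}$ is the root-mean-square (RMS) downlink error, and $e_{k,t}^2$ is proportional to the inverse SNR.

\subsection{Local Model Update}
With learning rate $\eta_t$ and a fresh mini-batch in each step, device $k$ computes
\begin{equation}
\bth_{k,t}^{j+1}=\bth_{k,t}^j-\eta_t\big(\nabla F_k(\bth_{k,t}^j)+\bm\xi_{k,t}^j\big),\qquad j=0,\ldots,J-1,
\end{equation}
where $\bm\xi_{k,t}^j$ is the mini-batch gradient error. We write $\gamma_t\triangleq\eta_tJ$.

\subsection{Uplink Aggregation}
The devices align their phases, which gives the effective gains $\alpha_{k,t}=\sqrt{p_{k,t}}\,|\vc h_{k,t}^H\wul_t|$. The BS divides its beamformer output by $\sum_k\alpha_{k,t}$ and obtains
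\begin{equation}
\bth_{t+1}=\sum_k\rho_{k,t}\bth_{k,t}^J+\vc n_t^{\text{ul}},\qquad
\vc n_t^{\text{ul}}\sim\mathcal N\Big(\vc 0,\frac{u_t^2}{D}\vc I\Big),
\end{equation}
where $\rho_{k,t}\triangleq\alpha_{k,t}/\sum_l\alpha_{l,t}$ and $u_t^2\triangleq D\sigma_{\text u}^2/\big(2(\sum_k\alpha_{k,t})^2\big)$. Terms multiplied by $\rho_{k,t}=0$ are taken to be zero. The channels and beamformers affect training only through $\Dc_t\triangleq(\{\rho_{k,t},e_{k,t}\}_k,u_t)$, which we call the \emph{design} of round $t$.

Let $(\Fc_t)$ be a filtration such that $\bth_t$ is $\Fc_t$-measurable, and let $\E_t=\E[\,\cdot\,|\Fc_t]$. The design may be random and may depend on the past. Given $\Fc_t$ and $\Dc_t$, the noise vectors and mini-batches of round $t$ are independent, with the laws described above.

\begin{remark}
The design may depend on $\bth_t$, as a downlink power constraint requires. It may not react to the noise of the current round; the analysis in \cite{Zhang23} also treats the weights as independent of that noise. If the current channels and beamformers are included in $\Fc_t$, all costs below are functions of them. If they are left out, the costs average over the fading.
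\end{remark}

\section{Convergence Analysis and Beamforming Design}
Our goal is to characterize the gap $\Gamma_T\triangleq\E[F(\bth_T)]-F^\star$ as a function of the designs. We first derive an upper bound, then prove that the resulting error floor is tight, and finally turn to beamforming. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only positive absolute constants.

\subsection{Upper Bound on Global Training Loss}
\begin{assumption}\label{as:smooth}
Each $F_k$ is $L$-smooth and $\lambda$-strongly convex, with $\kappa\triangleq L/\lambda\ge2$.
\end{assumption}
\begin{assumption}\label{as:sgd}
Given everything that precedes it, $\bm\xi_{k,t}^j$ has mean zero and second moment at most $\mu$.
\end{assumption}
\begin{assumption}\label{as:div}
$\|\nabla F_k(\bth)-\nabla F(\bth)\|^2\le\delta$ for all $k$ and $\bth$.
\end{assumption}
The condition $\kappa\ge2$ can always be met by decreasing $\lambda$. In \cite{Zhang23}, the divergence bound is imposed in expectation at the iterates $\bth_t$. Requiring that for every initial model is the same as Assumption~\ref{as:div}.

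For device quantities $X_k$, let $\Eh_t[X_k]\triangleq\E_t[\sum_k\rho_{k,t}X_k]$. This is an expectation in which the index $k$ is drawn according to the aggregation weights. With $\psi_r(x)\triangleq x\min\{x,r\}$, define the \emph{truncated downlink moment}
\begin{equation}\label{eq:B}
B_t\triangleq\max_{r\ge0}\Big\{\Eh_t[\psi_r(e_{k,t})]-\frac{r^2}{\kappa}\Big\}.
\end{equation}
Also define $\bar e_t\triangleq\Eh_t[e_{k,t}]$ and
\begin{align*}
V_t&\triangleq\E_t\Big[u_t^2+\sum_k\rho_{k,t}^2(e_{k,t}^2+\eta_t^2J\mu)\Big],&
\Delta_t&\triangleq\sum_k\big|\E_t[\rho_{k,t}]-\pi_k\big|,\\
U_t&\triangleq\E_t\Big[\Big(\sum_k\rho_{k,t}e_{k,t}\Big)^2\Big],&
\chi_t&\triangleq\max_{\vc a_k\in\R^D,\ \|\vc a_k\|\le1}\E_t\Big\|\sum_k(\rho_{k,t}-\pi_k)\vc a_k\Big\|^2,\\
\zeta_t&\triangleq\eta_t\sqrt{(J-1)\mu}+\eta_t(J-1)\sqrt\delta.
\end{align*}
We assume $\E[V_t]<\infty$. Since $\bar e_t^2\le U_t\le KV_t$, all these quantities are then finite and the maximum in \eqref{eq:B} is attained. The per-round cost is
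\begin{equation}\label{eq:Phi}
\Phi_t\triangleq\frac{V_t}{\gamma_t}+LB_t+\frac{\delta\Delta_t^2}{\lambda}+L\zeta_t^2+\gamma_t\big(L^2U_t+\delta\chi_t\big).
\end{equation}
Its terms measure, in order, the aggregated noise, the downlink bias, the weight mismatch, the local drift, and the fluctuation of the design. We omit the index $t$ when one round is considered.

\begin{lemma}\label{lem:B}
For $r,x,y\ge0$, $C\ge1$, and any random variable $X\ge0$:
\begin{enumerate}
\item[(i)] $\psi_r(x+y)\le2\psi_r(x)+2y^2$ and $\E[\psi_r(X)]\le\psi_r(\sqrt{\E X^2})$;
\item[(ii)] $\Eh[\psi_r(e_k)]\le CB+r^2/(C\kappa)$;
\item[(iii)] $\bar e^2/3\le B\le\min\{\Eh[e_k^2],\ \kappa\bar e^2/4\}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\sqrt{\psi_r(x)}=\min\{x,\sqrt{rx}\}$ is concave and vanishes at zero, so it is subadditive. Also, $\E[\psi_r(X)]\le\min\{\E X^2,r\E X\}$. This gives (i). For (ii), use $\psi_r\le C\psi_{r/C}$ and \eqref{eq:B}. For (iii), use $rx-r^2/4\le\psi_r(x)\le\min\{x^2,rx\}$ and $1/4+1/\kappa\le3/4$, and maximize over $r$.
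\end{IEEEproof}

If the design is $\Fc_t$-measurable, then $U=\bar e^2\le3B$ and $\chi=\Delta^2$. In that case the last term of \eqref{eq:Phi} is at most a constant times the others. The next lemma describes the progress made in one round.

\begin{lemma}\label{lem:round}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, let $0<\gamma_t\le\frac1{2L}$ and $G_t\triangleq(1-\eta_t\lambda/2)^J$. For every $\Fc_t$-measurable $\vc z\in\R^D$,
\begin{equation}\label{eq:round}
\E_t[F(\bth_{t+1})]-F(\vc z)\le\frac{\lambda}{4(1-G_t)}\Big(G_t\|\bth_t-\vc z\|^2-\E_t\|\bth_{t+1}-\vc z\|^2\Big)+50\Phi_t.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:round}.
\end{IEEEproof}

Because $\vc z$ can be an earlier global model, Lemma~\ref{lem:round} also controls the last iterate.

\begin{proposition}\label{prop:upper}
Under Assumptions~\ref{as:smooth}--\ref{as:div}, let $0<\eta_tJ\le\frac1{2L}$ for all $t<T$. Set $\Pi_t\triangleq\prod_{s=t}^{T-1}G_s$ and $\Pi_T\triangleq1$. Then
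\begin{equation}\label{eq:upper}
\E[F(\bth_T)]-F^\star\le\frac{\Pi_0}{2(1-\Pi_0)}\Gamma_0+50\sum_{t=0}^{T-1}\omega_t\E[\Phi_t],\qquad
\omega_t\triangleq\frac{\Pi_{t+1}-\Pi_t}{1-\Pi_t}.
\end{equation}
The weights $\bar\omega_t\triangleq(\Pi_{t+1}-\Pi_t)/(1-\Pi_0)$ sum to one, and the averaged model $\sum_t\bar\omega_t\bth_{t+1}$ satisfies \eqref{eq:upper} with $\bar\omega_t$ in place of $\omega_t$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

For a constant learning rate, $\Pi_0\le\exp(-\gamma\lambda T/2)$. The inequality of arithmetic and geometric means gives $\omega_{T-i}=G^{i-1}/\sum_{l<i}G^l\le G^{(i-1)/2}/i$. Hence $\sum_t\omega_t\lesssim\log\frac1{\gamma\lambda}$ for all $T$.

For comparison, \cite[Prop.~1]{Zhang23} requires $\frac1{10L}\le\gamma<\frac1{2L}$. In our notation, its per-round beamforming cost is
\begin{equation}\label{eq:H}
H=\frac{2\gamma L^2}{1-2\gamma L}\sum_k\rho_ke_k^2+L\sum_k\rho_k^2e_k^2+\frac L2u^2.
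\end{equation}
Suppose its per-round factor were replaced by $1-\Theta(\gamma\lambda)$, which is the best possible order already for $F=\frac\lambda2\|\bth\|^2$. The resulting floor would be of order $H/(\gamma\lambda)$. By Lemma~\ref{lem:B}(iii), the channel noise terms of $\Phi$ for the same design satisfy
\begin{equation}
\frac{u^2+\sum_k\rho_k^2e_k^2}{\gamma}+LB+\gamma L^2U\le\frac2\kappa\cdot\frac{H}{\gamma\lambda}.
\end{equation}
They are therefore smaller by a factor of order at least $\kappa$, even after this repair. Section~\ref{sec:examples} shows that the factor can be much larger.

\begin{remark}\label{rem:weak}
Suppose the designs are deterministic and Assumption~\ref{as:div} is weakened to the form in \cite{Zhang23}, namely $\E\|\nabla F_k(\bth_t)-\nabla F(\bth_t)\|^2\le\delta$ for all $k$ and $t$. For $\gamma_t\le\frac1{2L}$, Appendix~\ref{app:upper} shows that
\begin{equation}\label{eq:weak}
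\Gamma_{t+1}\le\Big(1-\frac{\gamma_t\lambda}2\Big)\Gamma_t+\gamma_t\big(L\bar e_t+L\zeta_t+\sqrt\delta\Delta_t\big)^2+\frac L2V_t.
\end{equation}
This recursion contracts and replaces $\sum_k\rho_ke_k^2$ by the smaller $(\sum_k\rho_ke_k)^2$. It does not give the gain of $\kappa$.
\end{remark}

\subsection{Matching Lower Bound on the Error Floor}
We call the system \emph{stationary} if the learning rate and the mini-batch sampling rule are fixed, and $\Dc_t$ is independent of $\Fc_t$ with a law that does not depend on $t$. This covers fixed beamformers on a static channel. It also covers i.i.d.\ block fading with beamformers that are any fixed function of the current channels. In a stationary system, $\Phi_t$ is a constant $\Phi$.

The hardest term of $\Phi$ to attain is $LB$, because many different noise levels may contribute to $B$. We construct a loss in which each level pushes a separate coordinate away from the optimum.

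Fix $a\in[\lambda,L/2]$, an integer $m\ge0$ with $m+1\le D/2$, levels $r_i=2^{-i}r_0\ge0$, and slopes $s_i\in[0,1]$, for $i=0,\ldots,m$. Write $\bth=(\vc x,\vc y)$ with $\vc x=(x_0,\ldots,x_m)$, and let $v_\pm=\max\{\pm v,0\}$, applied entrywise to vectors. Put $\epsilon=1/32$ and $\beta=1/80$. Define convex nondecreasing functions $\varphi_i$ by $\varphi_i(0)=0$ and
\[
\varphi_0'(v)=\beta v_+,\qquad\varphi_i'(v)=\beta\min\{v_+,\epsilon r_i\}\quad(i\ge1).
\]
Let
\begin{align}
f(\bth)&=\min_{\bth'=(\vc x',\vc y')}\Big\{\sum_{i=0}^m\varphi_i\big(\|\vc y'\|-\epsilon r_i-s_ix_i'\big)+\frac12\|\bth-\bth'\|^2\Big\},\label{eq:f}\\
F(\bth)&=\frac a2\|\bth\|^2+\frac L4f(\bth)+\frac L8\|\vc x_-\|^2.\label{eq:hard}
\end{align}
As the Moreau envelope of a convex function, $f$ is convex and $1$-smooth, and $\nabla f(\bth)=\bth-\bth'$ at the minimizing $\bth'$ \cite{Bauschke}. Moreover, $f\ge0=f(\vc 0)$. Thus $F$ satisfies Assumption~\ref{as:smooth}, with $\bth^\star=\vc 0$ and $F^\star=0$. Finally, define
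\[
I_0=(r_0,\infty),\qquad I_i=(r_i,2r_i]\ \ (i\ge1),\qquad
\Ec_i=\{\bth:\|\vc x_-\|\le r_m,\ s_ix_i\le\epsilon r_i\}.
\]

\begin{lemma}\label{lem:push}
Let $\gamma\le\frac1{2L}$. Run $J$ exact gradient steps on \eqref{eq:hard} from $\bth+\vc n$, where $\bth$ is fixed and $\vc n\sim\mathcal N(\vc 0,\frac{e^2}D\vc I)$. There is an absolute constant $c_\ast>0$ such that, for each $i$, the output $(\vc x^J,\vc y^J)$ satisfies
\[
\E[x_i^J]\ge(1-\eta a)^Jx_i+c_\ast\gamma Ls_ie\,\mathbf 1\{\bth\in\Ec_i,\ e\in I_i\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:push}.
\end{IEEEproof}

We can now state our main result.

\begin{proposition}\label{prop:tight}
Consider a stationary system with $0<\eta J\le\frac1{2L}$. For every learning problem satisfying Assumptions~\ref{as:smooth}--\ref{as:div}, the error floor $W\triangleq\lim_{T\to\infty}\E[F(\bth_T)]-F^\star$ exists, does not depend on $\bth_0$, and is at most $50\Phi$.

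Let $W^\star$ be the supremum of $W$ over all such problems with the given $L,\lambda,\mu,\delta,D$, and $\{\pi_k\}$. If $D\ge6+\log_2\kappa$ and $\max_k\pi_k\le\frac12$, then
\begin{equation}
c\,\Phi\le W^\star\le50\,\Phi
\end{equation}
for an absolute constant $c>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tight}.
\end{IEEEproof}

The lower bound holds for each design separately. Hence no bound on the floor in terms of these parameters can improve on $\Phi$ by more than a constant, for any choice of beamformers. The constants are not optimized, and the value of $c$ given by the proof is very small.

\subsection{Joint Downlink-Uplink Beamforming}
Under the conditions of Proposition~\ref{prop:tight}, a minimizer of $\Phi$ over any set of stationary designs has a worst-case floor within the factor $50/c$ of the best in that set.

The power control part of this problem is convex. Consider a static channel with budgets $\|\wdl\|^2\le\bar P$ and $p_k\le\bar p_k$, which are the constraints of \cite{Zhang23} evaluated at nominal model norms. Fix $\wdl$ and $\wul$. Every weight vector $\bm\rho$ supported on the devices with nonzero gains is achievable, and the least uplink noise that achieves it is
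\begin{equation}\label{eq:u}
u^2=\frac{D\sigma_{\text u}^2}{2}\max_k\frac{\rho_k^2}{\bar p_k|\vc h_k^H\wul|^2}.
\end{equation}
By \eqref{eq:B}, $B$ is a maximum of affine functions of $\bm\rho$. The quantities $V$, $U$, and $\chi=\Delta^2$ are also convex in $\bm\rho$, so $\Phi$ is convex on the simplex. We do not claim an efficient global solution over $\wdl$ and $\wul$.

\section{Analytical Examples}\label{sec:examples}
We compare the bounds on static channels with $\pi_k=1/K$, $K\ge2$, $\gamma L=1/4$, $\mu=0$, and $D\ge6+\log_2\kappa$.

\subsubsection{Unequal Downlink Errors}
Let $\delta=0$ and $\rho_k=1/K$. Suppose a fraction $\phi\ge1/K$ of the devices has downlink error $e$, while the other downlink errors and $u$ tend to zero. From \eqref{eq:B}, $B=\kappa\phi^2e^2/4$ if $\kappa\phi\le2$, and $B=(\phi-1/\kappa)e^2$ otherwise. Also, $V\le U=\phi^2e^2$. Therefore
\[
W^\star\asymp Le^2\min\{\phi,\kappa\phi^2\},\qquad\text{whereas}\qquad\frac H{\gamma\lambda}\asymp Le^2\kappa\phi.
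\]
The ratio is of order $\max\{\kappa,1/\phi\}$. Once the poorly served devices carry less than about $1/\kappa$ of the weight, their effect is quadratic in that weight.

No choice of coefficients removes this looseness. Suppose $W^\star\le C_0u^2+\sum_kC_ke_k^2$, with coefficients that do not depend on the noise levels. The case $\phi=1$ forces $C_k\gtrsim L/K$ for some $k$. If only that device is noisy, then $W^\star\lesssim\kappa Le^2/K^2$. Every such bound is thus loose by a factor $\gtrsim K/\kappa$ for some downlink errors.

\subsubsection{Choice of Design Criterion}
Let $N=1$, $K=2$, $J=1$, $\delta>0$, $\bar p_1=\bar p_2$, and $|h_1|>|h_2|>0$. By \eqref{eq:u}, all three terms of \eqref{eq:H} are strictly increasing in $\rho_2$ from slightly below $1/2$ up to $1$. A minimizer of $H$ therefore has $\rho_2<1/2$, so $\Delta>0$.

Now multiply both noise variances by $\varsigma\to0$. The minimizer of $H$ does not change, and its worst-case floor stays above $c\delta\Delta^2/\lambda$. Equal weights give $\Phi=O(\varsigma)$. Hence minimizing $H$ can be worse than minimizing $\Phi$ by an arbitrarily large factor.

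\section{Conclusion}
We have bounded the last-iterate training loss of analog FL under time-varying downlink and uplink beamforming. For stationary designs, we have determined the worst-case error floor up to absolute constants. The downlink bias is a truncated second moment of the device errors, which no weighted sum of inverse SNRs captures. The lower bound concerns the limit $T\to\infty$ and designs that do not depend on the model. Whether the logarithmic total weight in \eqref{eq:upper} is needed at finite $T$ remains open.

\appendices
\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
We follow the averaged-iterate approach to local SGD \cite{Khaled,WoodworthHet} and view gradients at shifted points as an inexact oracle \cite{Devolder}. The new step is the truncated oracle error in Step 3.

Condition on $\Fc_t$. Let $\mth^j=\Eh[\bth_k^j]$ and $\vc g^j=\Eh[\nabla F_k(\bth_k^j)]$. These vectors are deterministic, with
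\[
\mth^0=\bth_t,\qquad\mth^{j+1}=\mth^j-\eta\vc g^j,\qquad\mth^J=\E[\bth_{t+1}].
\]
Write $\|X\|_\Dc=(\E[\|X\|^2|\Dc])^{1/2}$ and $R=LB+L\zeta^2+\delta\Delta^2/\lambda$.

\emph{Step 1: Spread of the local models.}
Let $\vc v_k^j$ and $\vc v^j$ be the exact gradient descent iterates on $F_k$ and on $F$, both started at $\bth_t$. A gradient step of size $\eta\le2/L$ on a convex $L$-smooth function is nonexpansive. Induction with Assumptions~\ref{as:sgd} and \ref{as:div} gives, respectively,
\begin{equation}\label{eq:spread}
\|\bth_k^j-\vc v_k^j\|_\Dc^2\le e_k^2+j\eta^2\mu,\qquad\|\vc v_k^j-\vc v^j\|\le j\eta\sqrt\delta.
\end{equation}
For $j<J$, it follows that $\|\bth_k^j-\vc v^j\|_\Dc\le e_k+\zeta$ and $\|\mth^j-\vc v^j\|\le\bar e+\zeta$. Hence
\begin{equation}\label{eq:spread2}
\|\bth_k^j-\mth^j\|_\Dc\le e_k+\bar e+2\zeta.
\end{equation}

\emph{Step 2: Variance of the global model.}
Given $\Dc$, the local models and the uplink noise are independent. By \eqref{eq:spread}, the expected conditional variance of $\bth_{t+1}$ is at most $V$. Furthermore,
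\begin{align*}
\E[\bth_{t+1}|\Dc]-\vc v^J=-\eta\sum_{j<J}\sum_k\Big(&\rho_k\E\big[\nabla F_k(\bth_k^j)-\nabla F_k(\vc v^j)\,\big|\,\Dc\big]\\
&+(\rho_k-\pi_k)\big(\nabla F_k(\vc v^j)-\nabla F(\vc v^j)\big)\Big).
\end{align*}
The RMS norm of this vector is at most $\gamma(L\sqrt U+L\zeta+\sqrt{\delta\chi})$. Therefore
\begin{equation}\label{eq:var}
\Sigma\triangleq\E\|\bth_{t+1}-\mth^J\|^2\le V+3\gamma^2(L^2U+L^2\zeta^2+\delta\chi).
\end{equation}

\emph{Step 3: Oracle error.}
Fix $j<J$, and put $r=\|\mth^j-\vc z\|$ and $d_k=\|\bth_k^j-\mth^j\|$. The function $\tilde F_k=F_k-\frac\lambda2\|\cdot\|^2$ is convex and $L$-smooth, so
\[
\tilde F_k(\mth^j)-\tilde F_k(\vc z)-\nabla\tilde F_k(\bth_k^j)^T(\mth^j-\vc z)\le\min\Big\{\frac L2d_k^2,\ Ld_kr\Big\}=\frac L2\psi_{2r}(d_k).
\]
The first bound in the minimum uses smoothness and convexity at $\bth_k^j$. The second uses convexity at $\mth^j$ and the Lipschitz gradient.

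Apply $\Eh$, noting that $r$ is deterministic. By \eqref{eq:spread2} and Lemma~\ref{lem:B} with $C=32$,
\[
\frac L2\Eh[\psi_{2r}(d_k)]\le L\Eh[\psi_{2r}(e_k)]+L(\bar e+2\zeta)^2\le32LB+\frac\lambda8r^2+7L(B+\zeta^2).
\]
Since $\Eh[\bth_k^j]=\mth^j$, the quadratic part of $F_k$ contributes exactly $-\frac\lambda2r^2$. The function $F-\sum_k\E[\rho_k]F_k$ is $\sqrt\delta\Delta$-Lipschitz, and $\sqrt\delta\Delta r\le\frac\lambda8r^2+2\delta\Delta^2/\lambda$. Adding these estimates gives
\begin{equation}\label{eq:oracle}
F(\mth^j)-F(\vc z)-(\vc g^j)^T(\mth^j-\vc z)\le-\frac\lambda4\|\mth^j-\vc z\|^2+39R.
\end{equation}

\emph{Step 4: Descent.}
By \eqref{eq:spread2}, $\|\vc g^j-\nabla F(\mth^j)\|\le\varepsilon\triangleq2L(\bar e+\zeta)+\sqrt\delta\Delta$. The Cauchy--Schwarz inequality and $\bar e^2\le3B$ give $\varepsilon^2\le(12+4+\frac12)LR$, so $\gamma\varepsilon^2\le9R$. Smoothness and $\eta L\le\frac12$ give
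\[
F(\mth^{j+1})\le F(\mth^j)-\tfrac34\eta\|\vc g^j\|^2+\eta\varepsilon\|\vc g^j\|\le F(\mth^j)-\tfrac\eta2\|\vc g^j\|^2+\eta\varepsilon^2.
\]
Thus $F(\mth^J)\le F(\mth^j)-\frac\eta2\|\vc g^j\|^2+9R$ for every $j<J$. Expanding the square and using \eqref{eq:oracle}, we get
\[
\|\mth^{j+1}-\vc z\|^2\le\Big(1-\frac{\eta\lambda}2\Big)\|\mth^j-\vc z\|^2-2\eta\big(F(\mth^J)-F(\vc z)-48R\big).
\]
Let $\tilde\gamma=\eta\sum_{j<J}(1-\eta\lambda/2)^j=2(1-G)/\lambda$, which is at least $\frac78\gamma$. Iterating over $j$ yields
\[
F(\mth^J)-F(\vc z)\le\frac{G\|\bth_t-\vc z\|^2-\|\mth^J-\vc z\|^2}{2\tilde\gamma}+48R.
\]
Finally, $\E\|\bth_{t+1}-\vc z\|^2=\|\mth^J-\vc z\|^2+\Sigma$ and $\E[F(\bth_{t+1})]\le F(\mth^J)+\frac L2\Sigma$. Passing from $\mth^J$ to $\bth_{t+1}$ therefore costs at most $(\frac1{2\tilde\gamma}+\frac L2)\Sigma\le\Sigma/\gamma$. By \eqref{eq:var}, $48R+\Sigma/\gamma\le50\Phi$, which proves \eqref{eq:round}.\hfill$\blacksquare$

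\section{Proofs of Proposition~\ref{prop:upper} and Remark~\ref{rem:weak}}\label{app:upper}
\emph{Proposition~\ref{prop:upper}.}
We use a weighted form of the suffix-averaging argument of \cite{Shamir}; see also \cite{Liu}. Lemma~\ref{lem:round} with $\vc z=\bth^\star$ shows inductively that every $\bth_t$ has a finite second moment. For $t<T$, define
\[
Z_t=\frac1{1-\Pi_t}\sum_{s=t}^{T-1}(\Pi_{s+1}-\Pi_s)\big(\Gamma_{s+1}-50\E[\Phi_s]\big).
\]
Multiply \eqref{eq:round} for round $s$ by $\Pi_{s+1}-\Pi_s=\Pi_{s+1}(1-G_s)$, take expectations, and sum over $s\ge t$. The distance terms telescope, so for square-integrable $\Fc_t$-measurable $\vc z$,
\[
Z_t\le\E[F(\vc z)]-F^\star+\frac{\lambda\Pi_t}{4(1-\Pi_t)}\E\|\bth_t-\vc z\|^2.
\]
Taking $t=0$ and $\vc z=\bth^\star$, strong convexity gives $Z_0\le\frac{\Pi_0}{2(1-\Pi_0)}\Gamma_0$. With Jensen's inequality, this proves the claim for the averaged model.

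Taking $\vc z=\bth_t$ gives $Z_t\le\Gamma_t$. Hence, for $t\le T-2$,
\[
Z_t=\omega_t\big(\Gamma_{t+1}-50\E[\Phi_t]\big)+(1-\omega_t)Z_{t+1}\ge Z_{t+1}-50\omega_t\E[\Phi_t].
\]
Since $Z_{T-1}=\Gamma_T-50\E[\Phi_{T-1}]$ and $\omega_{T-1}=1$, summing over $t$ proves \eqref{eq:upper}.

\emph{Remark~\ref{rem:weak}.}
In the notation of Appendix~\ref{app:round}, let $\vc g=\nabla F(\bth_t)$, $\bar{\vc g}=\frac1J\sum_{j<J}\vc g^j$, and $\vc b_k=\nabla F_k(\bth_t)-\vc g$. The first inequality in \eqref{eq:spread} does not use Assumption~\ref{as:div}. For a deterministic design it gives $\Sigma\le V$. By smoothness,
\[
\E_t[F(\bth_{t+1})]\le F(\bth_t)-\frac\gamma2\|\vc g\|^2+\frac\gamma2\|\bar{\vc g}-\vc g\|^2+\frac L2V.
\]
Nonexpansiveness gives $\|\vc v_k^j-\bth_t\|\le j\eta(\|\vc g\|+\|\vc b_k\|)$. Hence $\|\bar{\vc g}-\vc g\|\le\frac14\|\vc g\|+\varepsilon'$, where
\[
\varepsilon'=\Big\|\sum_k(\rho_k-\pi_k)\vc b_k\Big\|+L\Big(\bar e+\eta\sqrt{(J-1)\mu}+\eta(J-1)\sum_k\rho_k\|\vc b_k\|\Big).
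\]
The RMS value of $\varepsilon'$ is at most $\sqrt\delta\Delta+L\bar e+L\zeta$. Now \eqref{eq:weak} follows from $\|\bar{\vc g}-\vc g\|^2\le\frac12\|\vc g\|^2+2(\varepsilon')^2$ and $\|\vc g\|^2\ge2\lambda(F(\bth_t)-F^\star)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:push}}\label{app:push}
Let $(\vc x^j,\vc y^j)$ be the iterates, $Y_j=\|\vc y^j\|$, and $q=1-\eta a$. Then $q^j\ge3/4$ for $j\le J$. Let $(\vc x',\vc y')$ attain the minimum in \eqref{eq:f} at the $j$-th iterate, and set
\[
\nu_l^j=\varphi_l'\big(\|\vc y'\|-\epsilon r_l-s_lx_l'\big)\ge0.
\]
The optimality conditions state that $x_l'=x_l^j+s_l\nu_l^j$, and that $\vc y'$ is the nonnegative multiple of $\vc y^j$ with norm $(Y_j-\sum_l\nu_l^j)_+$. Consequently,
\begin{equation}\label{eq:dyn}
x_l^{j+1}=qx_l^j+\frac{\eta L}4\big((x_l^j)_-+s_l\nu_l^j\big),\qquad(1-\eta L)Y_j\le Y_{j+1}\le Y_j.
\end{equation}
It follows that $\E[x_i^J]\ge q^Jx_i+\frac3{16}\eta Ls_i\sum_{j<J}\E[\nu_i^j]$. It remains to prove $\E[\nu_i^j]\gtrsim e$ when $\bth\in\Ec_i$ and $e\in I_i$.

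Split $\vc n=(\vc n_x,\vc n_y)$ and consider the event
\[
\|\vc n_x\|\le e,\qquad n_{x,i}\le0,\qquad\|\vc n_y\|\ge e/2,\qquad\vc y^T\vc n_y\ge0.
\]
We have $\E\|\vc n_x\|^2\le e^2/2\le\E\|\vc n_y\|^2$. The first condition has probability at least $1/2$ by Markov's inequality. The third has probability at least $1/12$ by the Paley--Zygmund inequality, since $\E\|\vc n_y\|^4\le3(\E\|\vc n_y\|^2)^2$. As $\vc n_x$ and $\vc n_y$ are independent and symmetric, the event has probability at least $1/96$. We work on this event and fix $j<J$.

First, $Y_0\ge e/2$ and $Y_j\ge Y_0/2\ge e/4$. Since $e>r_m$, \eqref{eq:dyn} gives $x_l^j\ge-(r_m+e)\ge-8Y_j$ for every $l$. The argument of $\varphi_l'$ is therefore at most $9Y_j-\epsilon r_l$, so $\nu_l^j\le9\beta Y_j$. For $l\ge1$, we also have $\nu_l^j\le\beta\epsilon r_l\mathbf 1\{\epsilon r_l<9Y_j\}$. Summing a geometric series gives
\[
\sum_l\nu_l^j\le27\beta Y_j,\qquad\text{so}\qquad\|\vc y'\|\ge(1-27\beta)Y_j.
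\]

Second, $qv+\frac{\eta L}4v_-\le v_+$ for all real $v$. Also, $\nu_i^{j'}\le9\beta Y_0\le18\beta Y_j$ for $j'<j$. By \eqref{eq:dyn} and $n_{x,i}\le0$, we get $x_i^j\le(x_i)_++\frac94\beta Y_j$. Since $\bth\in\Ec_i$, this implies $s_ix_i'\le\epsilon r_i+12\beta Y_j$.

Combining the two estimates, the argument of $\varphi_i'$ is at least
\[
(1-39\beta)Y_j-2\epsilon r_i\ge\frac e8-\frac e{16}=\frac e{16}.
\]
For $i\ge1$ we also have $\epsilon r_i\ge e/64$. In all cases $\nu_i^j\ge\beta e/64$ on the event, which completes the proof.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
\emph{Step 1: Existence and upper bound.}
We use Harris' theorem in the following form \cite{Hairer}. Suppose a Markov kernel $P$ satisfies $P\mathcal V\le G\mathcal V+C$ for some $\mathcal V\ge0$, $G<1$, and $C<\infty$. Suppose also that, on each sublevel set of $\mathcal V$, all $P(\bth,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law, and $\mathcal V$ is integrable under it. If $g/(1+\mathcal V)$ is bounded, then $P^Tg$ converges to the invariant mean of $g$ in the norm $\sup|\cdot|/(1+\mathcal V)$.

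In a stationary system, $(\bth_t)$ is a time-homogeneous Markov chain. Lemma~\ref{lem:round} with $\vc z=\bth^\star$ gives the first condition for $\mathcal V=\|\bth-\bth^\star\|^2$. When $\bth_t$ ranges over a ball, $\sum_k\rho_k\bth_k^J$ has a uniformly bounded second moment. Since $u>0$, with probability at least $1/2$ this sum lies in a fixed ball and $u$ lies in a fixed compact subset of $(0,\infty)$. The Gaussian uplink noise then gives a transition density that is uniformly bounded below on the unit ball. This is the second condition.

Because $0\le F-F^\star\le\frac L2\mathcal V$, the limit $W$ exists and equals $\E[F(\bth)]-F^\star$, where $\bth$ has the invariant law. Applying \eqref{eq:round} under this law with $\vc z=\bth^\star$ gives $W\le50\Phi$.

For the lower bound, it suffices to attain each term of $\Phi$, up to a constant, on some problem. Below, $\bth$ has the invariant law and is independent of $\Dc$. The next global model $\bth^+$ has the same law. Every problem has $\bth^\star=\vc 0$ and $F^\star=0$. In Steps 2 and 3, all $F_k$ are equal and gradients are exact. In Steps 4 and 5, the gradient error is $\pm\sqrt\mu$ in the first coordinate, with independent fair signs. This is realized by mini-batches of size one and two equally frequent sample losses that differ by a linear term.

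\emph{Step 2: The term $LB$.}
Assume $B>0$ and let $r_0$ attain the maximum in \eqref{eq:B}. From $B\le r_0\bar e\le r_0\sqrt{3B}$ we get $r_0^2\ge B/3$. Lemma~\ref{lem:B}(ii) with $C=2$ gives $r_0^2\le2\kappa B$. Let $m\ge0$ be the least integer with $r_m^2\le B/2$. Then $r_m^2\ge B/8$ and $m<2+\frac12\log_2\kappa$, so $m+1\le D/2$.

Use the loss \eqref{eq:hard} with $a=\lambda$ and
\[
M_i=\Eh[e_k\mathbf 1\{e_k\in I_i\}],\qquad s_i^2=\min\Big\{1,\frac{r_i}{\kappa M_i}\Big\},
\]
where $s_i=1$ if $M_i=0$. If $\Pr(\|\vc x_-\|>r_m)>1/4$, the last term of \eqref{eq:hard} gives $W\ge Lr_m^2/32\gtrsim LB$. Otherwise, each $i$ falls into at least one of two cases.
\begin{itemize}
\item $\Pr(s_ix_i>\epsilon r_i)>1/4$. Then $\lambda\E[x_i^2]\ge\lambda\epsilon^2r_i^2/(4s_i^2)\gtrsim Lr_iM_i$.
\item $\Pr(\bth\in\Ec_i)\ge1/2$. Then Lemma~\ref{lem:push} and invariance give $\big(1-(1-\eta\lambda)^J\big)\E[x_i]\ge\frac12c_\ast\gamma Ls_iM_i$. Hence $\E[x_i]\gtrsim\kappa s_iM_i$, and $\lambda\E[x_i^2]\gtrsim L\min\{\kappa M_i^2,r_iM_i\}$.
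\end{itemize}
Since $W\ge\frac\lambda2\sum_i\E[x_i^2]$, we obtain $W\gtrsim L\sum_i\min\{\kappa M_i^2,r_iM_i\}$.

Each minimum is at least $r_iM_i-r_i^2/(4\kappa)$. Also, $r_ie\ge\frac12\psi_{r_0}(e)$ for $e\in I_i$, while $\psi_{r_0}(e)\le r_m^2$ for $e\le r_m$. Using $\sum_ir_i^2\le\frac43r_0^2$, we find
\[
\sum_i\min\{\kappa M_i^2,r_iM_i\}\ge\frac12\big(\Eh[\psi_{r_0}(e_k)]-r_m^2\big)-\frac{r_0^2}{3\kappa}\ge\frac12(B-r_m^2)\ge\frac B4.
\]
Thus $W\gtrsim LB$.

\emph{Step 3: The term $\gamma L^2U$.}
Use \eqref{eq:hard} with $a=L/2$, $m=0$, $r_0=0$, and $s_0=1$. Let $\vc d(\bth,\Dc)=\E[\bth^+-\bth\,|\,\bth,\Dc]$. Since gradient steps are nonexpansive, $\vc d$ is $\gamma L$-Lipschitz in $\bth$. Since $\vc 0\in\Ec_0$, Lemma~\ref{lem:push} gives $\|\vc d(\vc 0,\Dc)\|\ge c_\ast\gamma L\sum_k\rho_ke_k$. The vectors $\bth$ and $\bth^+$ have the same mean and variance, so
\[
\E\|\vc d(\bth,\Dc)\|^2\le\E\|\bth^+-\bth\|^2=-2\E\big[(\bth-\E\bth)^T\big(\vc d(\bth,\Dc)-\vc d(\E\bth,\Dc)\big)\big]\le2\gamma L\,\E\|\bth\|^2.
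\]
Using $W\ge\frac L4\E\|\bth\|^2$, we conclude that
\[
c_\ast^2\gamma^2L^2U\le2\E\|\vc d(\bth,\Dc)\|^2+2\gamma^2L^2\E\|\bth\|^2\le5\gamma L\,\E\|\bth\|^2\le20\gamma W.
\]

\emph{Step 4: The terms $\delta\Delta^2/\lambda$, $V/\gamma$, and $\gamma\delta\chi$.}
Take $F_k=\frac a2\|\bth\|^2+\vc b_k^T\bth$, where $\vc b_k=\frac{\sqrt\delta}2(\vc a_k-\sum_l\pi_l\vc a_l)$ and $\|\vc a_k\|\le1$. Then Assumption~\ref{as:div} holds, and $\sum_k\rho_k\vc b_k=\frac{\sqrt\delta}2\sum_k(\rho_k-\pi_k)\vc a_k$. With $q=1-\eta a$, we have $\bth^+=q^J\bth+\bm\iota$, where
\[
\bm\iota=\vc n^{\text{ul}}+\sum_k\rho_k\Big(q^J\vc n_k-\eta\sum_{j<J}q^{J-1-j}(\vc b_k+\bm\xi_k^j)\Big)
\]
is independent of $\bth$.

First let $a=\lambda$, and let $\vc a_k$ be a fixed unit vector times the sign of $\E[\rho_k]-\pi_k$. Then $\|\E\bth\|=\sqrt\delta\Delta/(2\lambda)$, so $W\ge\delta\Delta^2/(8\lambda)$.

Next let $a=L$, and let the $\vc a_k$ attain $\chi$. Since $q^J\ge\frac12$, we have $\E\|\bm\iota\|^2\ge V/4+\gamma^2\delta\chi/16$. Moreover,
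\[
\E\|\bth\|^2=\frac{\E\|\bm\iota-\E\bm\iota\|^2}{1-q^{2J}}+\frac{\|\E\bm\iota\|^2}{(1-q^J)^2}\ge\frac{\E\|\bm\iota\|^2}{2\gamma L}.
\]
Hence $W\ge V/(16\gamma)+\gamma\delta\chi/64$.

\emph{Step 5: The term $L\zeta^2$.}
We use an asymmetric piecewise quadratic loss, as in \cite{WoodworthHom,Glasgow}. Since $\max_k\pi_k\le\frac12$, some set $\mathcal S$ of devices has total weight $\pi_{\mathcal S}\in[\frac14,\frac34]$. Let $b_k=\pm\sqrt\delta(\mathbf 1\{k\in\mathcal S\}-\pi_{\mathcal S})$, with the common sign chosen so that $\bar b\triangleq\Eh[b_k]\le0$. Then $\sum_k\pi_kb_k=0$ and $\sqrt\delta/4\le|b_k|\le\sqrt\delta$.

Let $x$ be the first coordinate of $\bth$, and put $a=L/2$ and $q=1-\eta a$. Take $F_k=\frac a2\|\bth\|^2+\frac a2(x_-)^2+b_kx$. In the first coordinate,
\begin{equation}\label{eq:kink}
x_k^j=q^j(x+n_k)+A_k^j+\eta a\sum_{l<j}q^{j-1-l}(x_k^l)_-,\qquad
A_k^j\triangleq-\eta\sum_{l<j}q^{j-1-l}(b_k+\xi_k^l).
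\end{equation}
Let $X_j=\Eh[(x_k^j)_-]$ and $\bar X=\frac1J\sum_{j<J}X_j$. Invariance gives $\E[x]=\Eh[x_k^J]$. Since $1-q^J=\eta a\sum_{l<J}q^l$ and $q^l\in[\frac34,1]$, it follows that
\begin{equation}\label{eq:balance}
\E|x|\ge\E[x]\ge\tfrac34\bar X+|\bar b|/a.
\end{equation}

Solve \eqref{eq:kink} for $q^jn_k+A_k^j$, take negative parts, and remove $n_k$ by Jensen's inequality. This gives $\Eh[(A_k^j)_-]\le X_j+\E|x|+\bar X/4$. We also have $|A|=2A_-+A$ and $\Eh[A_k^j]\le\gamma|\bar b|$. With \eqref{eq:balance}, these yield
\[
\frac1J\sum_{j<J}\Eh|A_k^j|\le\frac52\bar X+2\E|x|+\gamma|\bar b|\le6\,\E|x|.
\]

In the other direction, Jensen's inequality gives $\E|A_k^j|\ge\frac3{16}\eta j\sqrt\delta$. The random part $S$ of $A_k^j$ is a weighted sum of independent signs, so it is symmetric and $\E S^4\le3(\E S^2)^2$. Symmetry and H\"older's inequality give
\[
\E|A_k^j|\ge\E|S|\ge\sqrt{\E S^2/3}\ge\tfrac34\eta\sqrt{j\mu/3}.
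\]
Averaging both bounds over $j<J$ shows that $\E|x|\gtrsim\zeta$. Therefore $W\ge\frac L4(\E|x|)^2\gtrsim L\zeta^2$.

Steps 2--5 cover every term of \eqref{eq:Phi}, so $W^\star\gtrsim\Phi$.\hfill$\blacksquare$

\end{document}
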